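# MINIMAX LIMITS OF SCHEDULING LOCAL SGD STEPS AT A FIXED CLIENT LEARNING RATE ON FEDERATED QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Federated Learning (FL), decaying the number of local SGD steps $K$ has been proposed as a cheaper substitute for decaying the client learning rate $\gamma$. We determine how far this idea can be taken under gradient noise. Our setting is strongly convex quadratic objectives, a fixed $\gamma$, and $M\ge2$ stateless clients that all participate and are observed only through their average update. We find the minimax error after $R$ rounds for two classes of methods, up to absolute constants and after a burn-in nearly linear in the condition number. For FedSGD with a predetermined schedule of $K$ and non-negative, non-overshooting server rates, the best speed-up over $K=1$ shrinks like $R^{-1/3}$ until it is constant. For arbitrary servers it shrinks like $1/\log R$, and this is attained by extrapolating between several values of $K$. In the limit the speed-up vanishes exactly. For any positive allowance of heterogeneity, both minimax errors are $(1+o(1))\sigma^2/(\mu^2MR)$, where $\sigma^2$ is the gradient variance and $\mu$ the strong convexity. This is the error of one local step per round, and it holds although local computation is unlimited.

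## 1 INTRODUCTION

Federated Learning (FL) trains a shared model on data that stays with the clients. In Federated Averaging (FedAvg) (McMahan et al., 2017), each client takes $K$ steps of SGD with learning rate $\gamma$, and the server averages the results. Adding a server learning rate $\eta$ (Reddi et al., 2020) gives the method we call FedSGD. On identically distributed quadratic clients, local steps reduce noise as well as a $K$ times larger batch does (Woodworth et al., 2020a). On heterogeneous clients they also introduce bias. Charles & Konečný (2020) showed that FedSGD then minimises a surrogate loss, and that decaying $\gamma$ recovers the true loss.

The manuscript *Faster Federated Learning with Decaying Number of Local SGD Steps* (Anonymous) keeps $\gamma$ fixed and decays $K$ instead. Its Theorem 2 states an $\mathcal O(1/t)$ error bound whose noise term is divided by the initial step count $K_0$. Mills et al. (2023) obtained a decay of order $R^{-1/3}$ by optimising a different upper bound. Neither says what the best schedule achieves, or whether a better server could extract more from the same updates.

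Existing lower bounds do not answer this. Woodworth et al. (2020b), Glasgow et al. (2022) and Patel et al. (2024; 2026) treat either Local SGD with constant $K$ or broad algorithm classes with $K$ gradients per round. Their statistical terms improve with $K$. Khaled et al. (2025) observed from an upper bound that the server rate can compensate for a client rate that is too small, but not for one that is too large. Wang (2026) found the exact trade-off between bias and conditioning for one fixed, noiseless, positive local update rule. On the algorithmic side, Mangold et al. (2025) cancelled the first-order bias of FedAvg by two-point Richardson–Romberg extrapolation, and noted that the number of local steps could be the extrapolated parameter.

In this paper we treat the choice of $K$ as a problem of experimental design, for quadratic clients with full participation, averaged updates and fixed $\gamma$. Our contributions are: (1) a lower bound for every server and every adaptive choice of $K$, matched after a burn-in by a high-order extrapolation method; (2) matching bounds, after the same burn-in, for predetermined FedSGD schedules with non-negative, non-overshooting server rates; (3) the exact asymptotic constant, which equals that of $K=1$. The last result shows that the $1/K_0$ noise term above cannot be obtained by any method in this model.

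## 2 FEDSGD WITH AN ARBITRARY SCHEDULE OF LOCAL SGD STEPS

### 2.1 THE FEDSGD ALGORITHM AND GENERAL SERVERS

There are $M\ge2$ clients, and $\mathbb E_i$ denotes the uniform average over them. Client $i$ has loss $f_i(x)=\frac12\|A_i^{1/2}(x-c_i)\|^2$ on $\mathbb R^d$, and $x^*$ minimises $f=\mathbb E_if_i$. Write $\bar A=\mathbb E_iA_i$ and $\bar c=\mathbb E_ic_i$. We use the curvature and heterogeneity assumptions of Charles & Konečný (2020), with a bound on $\bar c$:

$$\mu I\preceq A_i\preceq LI,\qquad \mathbb E_i\|A_i-\bar A\|^2\le\sigma_A^2,\qquad \mathbb E_i\|c_i-\bar c\|^2\le\sigma_c^2,\qquad\|\bar c\|\le D. \tag{1}$$

Stochastic gradients use fresh independent samples. They are unbiased and have variance at most $\sigma^2$ at every point. Thus $\sigma^2=G^2/B$ for single-sample variance $G^2$ and batch size $B$. An *instance* is such a set of clients, in any finite dimension. Throughout,

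$$\kappa=L/\mu\ge2,\qquad 0<\gamma\le1/L,\qquad \sigma,\sigma_A,\sigma_c>0,\qquad D^2\ge\gamma\sigma^2/(\mu M).$$

In round $t$ the server sends a model $x_t$ and an integer $K_t\ge1$. Every client takes $K_t$ SGD steps with rate $\gamma$ from $y_0^i=x_t$. The server receives $q_t=\mathbb E_i[x_t-y^i_{K_t}]$. We compare two classes of methods, both of which know the parameters above and the number of rounds $R$.

**General servers** choose $x_t$, $K_t$ and the output $\hat x$ by arbitrary measurable, possibly randomised, rules based on past messages. This includes momentum, FedAdam and adaptive decay of $K$. There is no limit on $K_t$.

**FedSGD schedules** fix a sequence $(\eta_t,K_t)$ in advance. They start at $x_1=0$, set $x_{t+1}=x_t-\eta_tq_t$, and output $x_{R+1}$. We require

$$0\le\eta_t\big(1-(1-\gamma L)^{K_t}\big)\le1. \tag{2}$$

This says that a step does not overshoot on a quadratic of curvature $L$. It allows every $\eta_t\in[0,1]$, and hence FedAvg.

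Let $\mathcal E(R)$ be the infimum over general servers of the supremum over instances of $\mathbb E\|\hat x-x^*\|^2$. Let $\mathcal E_+(R)\ge\mathcal E(R)$ be the same quantity for FedSGD schedules.

### 2.2 MINIMAX ANALYSIS

The results depend on four quantities:

$$g=\gamma L,\qquad V=\frac{\sigma^2}{\mu^2MR},\qquad \Delta=\sigma_c\min\Big\{\frac{\sigma_A}{\mu},\sqrt\kappa\Big\},\qquad H=\frac{\Delta^2}{gV}. \tag{3}$$

Here $V$ is the statistical error of $K=1$, and $\Delta$ bounds $\|x^*-\bar c\|$. The ratio $H$ compares heterogeneity with noise and grows linearly in $R$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. All proofs are in Appendix A.

**Theorem 1** *For every $R\ge1$,*

$$\mathcal E(R)\gtrsim gV\Big(\frac1\kappa+\min\Big\{H,\ \ln(e+H),\ \frac1g\Big\}\Big). \tag{4}$$

*The reverse inequality holds if $H\le1$ or $R\ge100\kappa\ln^2(e+H)$.*

Apart from the term $1/\kappa$, the lower bound holds even if the server is told the Hessians and sees the average client model after every local step. It therefore covers every weighting of local gradients in the LocalUpdate family of Charles & Konečný (2020). The hard instances have dimension $\mathcal O(\ln(e+H))$.

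In the logarithmic regime, the upper bound runs SGD on the server with the gradient estimate in Algorithm 1. It takes $n=\lceil\ln(e+H)\rceil$ and $h=\lfloor1/(32gn)\rfloor$.

> **Algorithm 1** ExtrapolatedUpdate$(x,n,h)$
>
> 1. For $j=1,\dots,n$, set $K^{(j)}=h(2j-1)^2$ and $N_j=\lceil n/(2j-1)^2\rceil$.
> 2. For each $j$, run $N_j$ rounds from $x$ with $K^{(j)}$ local steps. Let $\bar q_j$ be the mean message.
> 3. Return $\hat q=\gamma^{-1}\sum_j\omega_j\bar q_j$, where $\displaystyle\omega_j=\frac1{K^{(j)}}\prod_{l\ne j}\frac{1-K^{(l)}}{K^{(j)}-K^{(l)}}$.

The algorithm interpolates the update as a function of $K$ and evaluates the interpolant at $K=1$. The odd squares make the bias exponentially small in $n$ while keeping the variance per round at the level of $h$ local steps. They mimic Chebyshev nodes near an endpoint. Chebyshev nodes were used to stabilise extrapolation in another setting by Low et al. (2019).

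Some of the weights $\omega_j$ are negative when $h,n>1$. The next theorem shows what is lost by only scheduling $K$ and $\eta$.

**Theorem 2** *For every $R\ge1$,*

$$\mathcal E_+(R)\gtrsim gV\Big(\frac1\kappa+\min\Big\{H,\ H^{1/3},\ \frac1g\Big\}\Big). \tag{5}$$

*The reverse inequality holds if $H\le1$ or $R\ge100\kappa\ln^2(e+H)$.*

For $H>1$, the optimal order is attained by one long round followed by a constant $K$ of order $\max\{1,1/(gH^{1/3})\}$. So when $R$ is known, gradual decay gains at most a constant factor. Table 1 compares the two theorems. At $H=g^{-3}$ every FedSGD schedule has lost its advantage over $K=1$, while extrapolation is still better by a factor of order $1/(g\ln(1/g))$.

Table 1: Order of the minimax error for $g\le1/5$, after the burn-in.

| Regime | FedSGD schedules | General servers |
|---|---|---|
| $H\le1$ | $\Delta^2+gV/\kappa$ | $\Delta^2+gV/\kappa$ |
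| $1\le H\le g^{-3}$ | $gVH^{1/3}$ | $gV\ln(e+H)$ |
| $g^{-3}\le H\le e^{1/g}$ | $V$ | $gV\ln(e+H)$ |
| $H\ge e^{1/g}$ | $V$ | $V$ |

In the last regime, not even a constant factor survives as $R$ grows.

**Theorem 3** *With all other parameters fixed,*

$$\lim_{R\to\infty}R\,\mathcal E(R)=\lim_{R\to\infty}R\,\mathcal E_+(R)=\frac{\sigma^2}{\mu^2M}. \tag{6}$$

*The limit is attained with $K_t\equiv1$.*

This holds however small $\gamma$, $\sigma_A$ and $\sigma_c$ are, provided that they are positive. We can now revisit Theorem 2 of Anonymous. In our notation it states

$$\mathbb E\|x_t-x^*\|^2\le\frac{2\max\big\{\frac{36\sigma^2}{\mu^2MK_0},\,(3\kappa^2+1)\|x_1-x_1^*\|^2\big\}+16\sigma_c^2\kappa^2K_0^2}{3\kappa^2+t}, \tag{7}$$

where $x_1^*$ is the surrogate minimiser for the first round.

**Corollary 1** *Let $K_0>72$ and $x_1=0$, and fix all parameters except $\sigma_c$. For all sufficiently small $\sigma_c>0$, no general server satisfies Equation 7 on every instance for all $t$.*

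The order $1/t$ in Equation 7 is correct, but the factor $1/K_0$ is not. It enters at Equation 56 of that manuscript, where the surrogate curvature at round $t$ is bounded below using $K_0$ in place of $K_t$. Corollary 1 shows that changing the schedule or the server cannot repair this.

Shrinking $\gamma$ behaves differently, because FedSGD then approaches minibatch SGD. This is known (Woodworth et al., 2020b), and we record it for comparison.

**Corollary 2** *For each fixed $K$, FedSGD with $K$ local steps, $\gamma=1/(8LKR)$ and suitable server rates has error at most $16V/K+\mathcal O(R^{-2})$ as $R\to\infty$.*

Decaying $K$ and shrinking $\gamma$ are therefore not interchangeable. Asymptotically and in the worst case, the factor $K$ saved in computation reappears, up to a constant, in the error.

## 3 ILLUSTRATIVE EXAMPLE

The mechanism is visible with two clients in the plane and $\gamma=1/L$. Let $e_\pm=(\cos\theta,\pm\sin\theta)$ and

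$$A_\pm=LI-(L-\mu)e_\pm e_\pm^\top,\qquad c_\pm=(0,\mp s).$$

Each client has one flat direction $e_\pm$ and one steep direction. Misaligned Hessians in the plane were used for noiseless lower bounds by Patel et al. (2024; 2026). Here $\bar c=0$, while

$$x^*=\Big(\frac{(L-\mu)s\sin\theta\cos\theta}{\mu\cos^2\theta+L\sin^2\theta},\ 0\Big).$$

Start both clients at $0$, and let the gradient noise of each be Gaussian along $e_\pm$. The first coordinate $z_k$ of the average model satisfies

$$z_1=\gamma(L-\mu)s\sin\theta\cos\theta+\text{noise},\qquad z_{k+1}=(1-\gamma\mu)z_k+\text{fresh noise}\quad(k\ge1).$$

The second coordinate is independent noise. The unknown $s$ enters only in the first step. That step solves each client's steep direction, and afterwards the average drifts towards $\bar c$ wherever $x^*$ lies. Further steps carry no information about $x^*$.

For smaller $\gamma$, the steep direction takes about $1/g$ steps to relax, so about $1/g$ steps are informative. The proof uses $n$ steep curvatures whose contributions cancel, which cuts this to about $\max\{1,1/(gn)\}$ steps. The cancellation requires client minimisers that are $e^{\mathcal O(n)}$ times farther apart. The heterogeneity budget therefore allows $n$ of order $\ln H$, which explains the logarithm in Theorem 1.

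## 4 CONCLUSION

We characterised the statistical value of local steps at a fixed client learning rate, for quadratic clients observed through their average update. After a burn-in, the best speed-up of a FedSGD schedule fades like $R^{-1/3}$, and that of a general server fades like $1/\log R$. Both tend to exactly one.

Our upper bounds use known parameters, and we do not determine the error during the burn-in. The lower bounds do not cover client sampling, access to individual updates, or control variates (Karimireddy et al., 2020). They also leave intact the benefit of spending local computation on larger batches, which reduces $\sigma^2$.

## REFERENCES

Anonymous. Faster federated learning with decaying number of local SGD steps. Manuscript under double-blind review.

Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.

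S. R. Garcia, J. Mashreghi, and W. T. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

G. H. Low, V. Kliuchnikov, and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.

P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.

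B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

J. Mills, J. Hu, and G. Min. Faster federated learning with decaying number of local SGD steps. arXiv:2305.09628, 2023.

K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

S. Reddi et al. Adaptive federated optimization. arXiv:2003.00295, 2020.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

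B. Woodworth et al. Is Local SGD better than minibatch SGD? arXiv:2002.07839, 2020a.

B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. arXiv:2006.04735, 2020b.

# APPENDIX A PROOF OF THEOREMS

Write $U_i=I-\gamma A_i$ and $u_0=1-\gamma\mu$. Unrolling local SGD shows that a round with $K$ steps from $x$ returns

$$q=\mathbb E_i(I-U_i^K)(x-c_i)+\varepsilon,\qquad \mathbb E[\varepsilon\mid\text{past}]=0,\qquad \mathbb E[\|\varepsilon\|^2\mid\text{past}]\le\frac{\gamma^2\sigma^2}{M}\min\Big\{K,\frac1{\gamma\mu}\Big\}. \tag{8}$$

Indeed, $\varepsilon$ is a sum of orthogonal martingale increments, and $\|U_i\|\le u_0$.

We use the van Trees inequality (Gill & Levit, 1995) with the squared-cosine prior. If $Y\sim N(b,s^2)$, then every randomised estimator $\hat b(Y)$ satisfies

$$\sup_{|b|\le b_{\max}}\mathbb E(\hat b-b)^2\ge\big(s^{-2}+\pi^2/b_{\max}^2\big)^{-1}. \tag{9}$$

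## A.1 THEOREM 1: LOWER BOUND

Fix $n\ge1$. For $1\le j\le n$, let $\lambda_j=L(1-\frac j{4n})$ and $u_j=1-\gamma\lambda_j\in(0,1)$. Since $\kappa\ge2$, we have $\lambda_j-\mu\ge L/4$.

### A.1.1 LEMMA 1

*There is $\nu\in\mathbb R^n$ such that $p_k=\sum_j\nu_ju_j^k$ satisfies*

$$p_0=1,\qquad\sum_{k\ge0}p_k^2\le\frac1{1-e^{-gn}},\qquad n\|\nu\|_1^2\le e^{9(n-1)}.$$

**Proof** We use the reproducing kernel at $0$ of the model space of a finite Blaschke product (see Garcia et al., 2016). Let

$$\mathcal B(z)=\prod_j\frac{u_j-z}{1-u_jz},\qquad\mathcal B_0=\prod_ju_j,\qquad P(z)=\frac{1-\mathcal B_0\mathcal B(z)}{1-\mathcal B_0^2}.$$

The function $P$ vanishes at infinity and has simple poles at the points $1/u_j$. Hence $P(z)=\sum_j\nu_j/(1-u_jz)=\sum_kp_kz^k$, where

$$\nu_j=\frac{\mathcal B_0}{u_j}\cdot\frac{1-u_j^2}{1-\mathcal B_0^2}\prod_{l\ne j}\frac{1-u_lu_j}{u_l-u_j}.$$

We have $p_0=P(0)=1$. On the unit circle, $\mathcal B$ has modulus $1$ and mean $\mathcal B_0$. Parseval's identity gives $\sum_kp_k^2=1/(1-\mathcal B_0^2)$, and $\mathcal B_0^2\le e^{-3gn/2}$.

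The first two factors in $\nu_j$ are at most $1$. Also $1-u_lu_j\le2g$ and $|u_l-u_j|=g|l-j|/(4n)$. Therefore

$$\|\nu\|_1\le\sum_j\frac{(8n)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(16n)^{n-1}}{(n-1)!}\le(16e)^{n-1}.$$

Finally, $n\le2^{n-1}$ and $2(16e)^2<e^9$. ∎

### A.1.2 THE HARD INSTANCES

Fix $\tau\in(0,\frac12]$ and put $\theta=\tau\min\{\sigma_A/L,\kappa^{-1/2}\}$, so that $L\theta\sigma_c=\mu\tau\Delta$. Work in $\mathbb Rv\oplus\mathbb C^n$, regarded as a real Euclidean space of dimension $2n+1$, with $\|v\|=1$. Define:

- $A_0=\mu\oplus\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.
- $S$, the orthogonal map that fixes $v$ and multiplies $\mathbb C^n$ by $\exp(2\pi\sqrt{-1}/M)$. It commutes with $A_0$, and $\mathbb E_iS^i=vv^\top$.
- $w=n^{-1/2}(1,\dots,1)\in\mathbb C^n$, and the rotation $Q$ of the real plane spanned by $v,w$ with $Qv=\cos\theta\,v-\sin\theta\,w$.
- $a\in\mathbb R^n\subset\mathbb C^n$, with $a_j=\sqrt n\,\nu_j/(\lambda_j-\mu)$.

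For an unknown $b\in\mathbb R$, let $O_i=S^iQ$ and

$$A_i=O_iA_0O_i^\top,\qquad c_i=\frac b{\sin\theta}\,O_i\big(a-\tan\theta\,\langle w,a\rangle v\big).$$

The gradient noise of client $i$ at local step $k$ is $\xi_k^iO_iv$, with independent $\xi^i_k\sim N(0,\sigma^2)$. Note that $A_iO_iv=\mu O_iv$.

Since $\mathbb E_iS^i=vv^\top$ and $Q^\top v=\cos\theta\,v+\sin\theta\,w$, every function $\varphi$ satisfies

$$\mathbb E_i\varphi(A_i)c_i=b\sum_j\nu_j\frac{\varphi(\lambda_j)-\varphi(\mu)}{\lambda_j-\mu}\,v,\qquad\mathbb E_i\varphi(A_i)v=\Big(\cos^2\theta\,\varphi(\mu)+\frac{\sin^2\theta}n\sum_j\varphi(\lambda_j)\Big)v. \tag{10}$$

Taking $\varphi=1$ gives $\bar c=0$. Taking $\varphi(\lambda)=\lambda$ gives

$$x^*=\frac bm\,v,\qquad\text{where }\ \bar Av=mv,\quad m\le\mu+L\theta^2\le(1+\tau^2)\mu.$$

We check Equation 1. First, $\|A_i-A_0\|\le2\|Q-I\|\,\|A_0-\frac L2I\|\le L\theta$, so $\|A_i-\bar A\|\le2L\theta\le\sigma_A$. Second,

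$$\|c_i\|\le\frac{|b|\,\|a\|}{\sin\theta\cos\theta}\le\frac{8|b|\sqrt n\|\nu\|_1}{L\theta}.$$

The instance is therefore admissible whenever

$$|b|\le b_{\max}:=\frac{\mu\tau\Delta}{8\sqrt n\|\nu\|_1}.$$

### A.1.3 LEMMA 2

*For all $R,n\ge1$ and $\tau\in(0,\frac12]$, every general server has, on the instances above, worst-case error at least*

$$\frac1{(1+\tau^2)^2}\left[\frac1{(1-\tau^2)(1-e^{-gn})V}+\frac{64\pi^2e^{9(n-1)}}{\tau^2\Delta^2}\right]^{-1}. \tag{11}$$

*This holds even if it knows the $A_i$ and observes $\mathbb E_iy_k^i$ for every $k\ge0$ in every round.*

**Proof** From a starting point $x$,

$$y_k^i=U_i^kx+(I-U_i^k)c_i+\zeta_k^iO_iv,\qquad\zeta_0^i=0,\quad\zeta^i_{k+1}=u_0\zeta^i_k-\gamma\xi^i_k.$$

Let $r_k=\mathbb E_iy_k^i-\mathbb E_iU_i^kx$. By Equation 10,

$$r_k=bP_kv+\mathbb E_i\zeta_k^iO_iv,\qquad P_k=\sum_j\nu_j\frac{u_0^k-u_j^k}{\lambda_j-\mu}. \tag{12}$$

Because $u_0-u_j=\gamma(\lambda_j-\mu)$, we have $P_{k+1}-u_0P_k=\gamma p_k$. Thus

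$$\frac{r_{k+1}-u_0r_k}\gamma=\big(bp_k-\cos\theta\,\mathbb E_i\xi_k^i\big)v+\sin\theta\,\mathbb E_i\xi_k^iS^iw. \tag{13}$$

These increments do not depend on $x$. Together with $x$, they determine the whole averaged trajectory.

The two noise terms in Equation 13 are jointly Gaussian. They are uncorrelated because $\sum_iS^iw=0$, and hence independent. The second has a law free of $b$, so the server could generate it itself.

Whatever $x_t$ and $K_t$ the server chooses, its output is therefore a randomised function of the independent variables

$$Y_{t,k}\sim N\big(bp_k,\ \sigma^2\cos^2\theta/M\big),\qquad 1\le t\le R,\quad k\ge0.$$

As $\sum_kp_k^2<\infty$, the statistic $\sum_{t,k}p_kY_{t,k}/(R\sum_kp_k^2)$ is sufficient for $b$. It has law $N(b,s^2)$, where

$$s^2=\frac{\sigma^2\cos^2\theta}{MR\sum_kp_k^2}\ge\mu^2V(1-\tau^2)(1-e^{-gn}).$$

Now $\|\hat x-x^*\|^2\ge(m\langle v,\hat x\rangle-b)^2/m^2$. Equation 9 and Lemma 1 give Equation 11. ∎

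### A.1.4 PROOF OF THE LOWER BOUND

Take $\tau=\frac12$. Since $\Delta^2=gVH$ and $1-e^{-gn}\ge\frac12\min\{1,gn\}$, Lemma 2 gives

$$\mathcal E(R)\gtrsim gV\min\{1/g,\ n,\ He^{-9(n-1)}\}.$$

Choose $n=1+\lfloor\frac1{18}\ln\max\{H,1\}\rfloor$. Then $n\gtrsim\ln(e+H)$, and $He^{-9(n-1)}\ge\min\{H,\sqrt H\}\gtrsim\min\{H,\ln(e+H)\}$. This proves the second term of Equation 4.

For the first term, take identical scalar clients with curvature $\mu$, minimiser $b\in[-D,D]$ and $N(0,\sigma^2)$ noise. A round with $K$ steps is equivalent to observing $b$ with Gaussian error of variance

$$\frac{\gamma^2\sigma^2(1+u_0^K)}{M(1-u_0^2)(1-u_0^K)}\ge\frac{\gamma\sigma^2}{2\mu M}.$$

Every round can thus be simulated from one draw of $N(b,\gamma\sigma^2/(2\mu M))$. Equation 9 and the assumption on $D$ give $\mathcal E(R)\gtrsim\gamma\sigma^2/(\mu MR)=gV/\kappa$. Averaging the two lower bounds completes the proof. ∎

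## A.2 THEOREM 1: UPPER BOUND

Call a real polynomial $\psi$ *$\delta$-accurate* if $|\psi(\lambda)-\lambda|\le\delta|\lambda|$ for all complex $|\lambda|\le2L$. Put $A_\psi=\mathbb E_i\psi(A_i)$, and let $x_\psi$ solve $\mathbb E_i\psi(A_i)(x-c_i)=0$. The first lemma plays the role of the surrogate distance bound of Charles & Konečný (2020).

### A.2.1 LEMMA 3

*We have $\|x^*-\bar c\|\le\Delta$. If $\psi$ is $\delta$-accurate with $\delta\le\frac12$, then $\frac12\bar A\preceq A_\psi\preceq\frac32\bar A$ and $\|x_\psi-x^*\|\le10\delta\Delta$.*

**Proof** Translate so that $\bar c=0$, and write $\|y\|_A^2=\langle y,Ay\rangle$. We have

$$\|x^*\|_{\bar A}^2+\mathbb E_i\|c_i-x^*\|_{A_i}^2=2f(0)\le L\sigma_c^2.$$

Also $\bar Ax^*=\mathbb E_i(A_i-\bar A)c_i$, so $\|x^*\|_{\bar A}\le\sigma_A\sigma_c/\sqrt\mu$. Together these give the first claim.

Let $\rho(\lambda)=\psi(\lambda)-\lambda$. Then $|\langle y,\rho(A_i)z\rangle|\le\delta\|y\|_{A_i}\|z\|_{A_i}$ for all $y,z$, which gives the bounds on $A_\psi$. For $y=x_\psi-x^*$ we have $A_\psi y=\mathbb E_i\rho(A_i)(c_i-x^*)$, so

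$$\tfrac12\|y\|_{\bar A}^2\le\mathbb E_i\langle y,\rho(A_i)(c_i-x^*)\rangle. \tag{14}$$

By Cauchy–Schwarz, the right side is at most $\delta\|y\|_{\bar A}\sqrt L\sigma_c$. Hence $\|y\|\le2\delta\sqrt\kappa\,\sigma_c$.

For the other bound, Cauchy's estimate shows that the $k$-th coefficient of $\rho$ is at most $2L\delta(2L)^{-k}$ in modulus. Since $\|A_i^k-\bar A^k\|\le kL^{k-1}\|A_i-\bar A\|$, summing gives $\|\rho(A_i)-\rho(\bar A)\|\le4\delta\|A_i-\bar A\|$. As $\bar c=0$, it follows that $\|\mathbb E_i\rho(A_i)c_i\|\le4\delta\sigma_A\sigma_c$. The right side of Equation 14 is then at most

$$4\delta\sigma_A\sigma_c\|y\|+\delta\|y\|_{\bar A}\|x^*\|_{\bar A}\le5\delta\sigma_A\sigma_c\|y\|_{\bar A}/\sqrt\mu.$$

Hence $\|y\|\le10\delta\sigma_A\sigma_c/\mu$. ∎

### A.2.2 LEMMA 4

*Let $\psi$ be as in Lemma 3. Suppose that $\hat q(x)$ has conditional mean $A_\psi(x-x_\psi)$ and conditional variance at most $s^2$. There are deterministic rates $\alpha_t\in(0,\frac1{2L}]$ for which $T$ steps of $x\leftarrow x-\alpha_t\hat q(x)$ give*

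$$\mathbb E\|x_{\rm end}-x_\psi\|^2\le e^{-T/(4\kappa)}\,\mathbb E\|x_{\rm start}-x_\psi\|^2+\frac{8s^2}{\mu^2T}.$$

**Proof** We use a two-phase schedule as in Stich (2019). The mean squared errors satisfy $E_{t+1}\le(1-\alpha_t\mu/2)^2E_t+\alpha_t^2s^2$. After $\lceil T/2\rceil$ steps with $\alpha_t=1/(2L)$, the error is at most

$$E'=e^{-T/(4\kappa)}E_1+s^2/(\mu L).$$

Next use the rates $2/(\mu(j+4\kappa))$ for $j=1,\dots,J=\lfloor T/2\rfloor$. Multiplying the $j$-th recursion by $(j+4\kappa)^2$ and telescoping bounds the final error by

$$\frac{16\kappa^2E'+4Js^2/\mu^2}{(J+4\kappa)^2}\le e^{-T/(4\kappa)}E_1+\frac{4s^2}{\mu^2(J+4\kappa)}.$$

Finally, $J+4\kappa\ge T/2$. ∎

### A.2.3 LEMMA 5

*For $1\le r\le R$, FedSGD with $\eta_t=1/t$ and a sufficiently large constant $K$ satisfies*

$$\mathbb E\|x_{r+1}-x^*\|^2\le gV\Big(2H+\frac{8R}{\kappa r}\Big).$$

**Proof** Let $s_0^2=\gamma\sigma^2/(\mu M)=gVR/\kappa$. Choose $K$ with $u_0^K(D+2s_0+\sigma_c)\le s_0/\sqrt R$. By Equation 8,

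$$x_{r+1}-\bar c=\frac1r\sum_{t\le r}\big(\mathbb E_iU_i^K(x_t-c_i)-\varepsilon_t\big).$$

Put $d_t=(\mathbb E\|x_t-\bar c\|^2)^{1/2}$. Then $d_{r+1}\le u_0^K(\max_{t\le r}d_t+\sigma_c)+s_0/\sqrt r$. Since $d_1\le D$, induction gives $d_{r+1}\le2s_0/\sqrt r$. Now use $\|x^*-\bar c\|\le\Delta$. ∎

### A.2.4 LEMMA 6

*Let $n,h\ge1$ be integers with $ghn\le1/32$. Algorithm 1 uses at most $3n$ rounds. Its output has mean $\mathbb E_i\psi(A_i)(x-c_i)$ for a $2^{-n}$-accurate $\psi$, and variance at most $2\sigma^2/(Mhn)$.*

**Proof** Write $o_j=2j-1$, and recall that $\sum_jo_j^{-2}\le\pi^2/8$. The number of rounds is at most $n+n\pi^2/8\le3n$. By Equation 8, the mean has the stated form with

$$\psi(\lambda)=\sum_j\omega_jF(K^{(j)}),\qquad F(t)=\frac{1-e^{zt}}\gamma,\qquad z=\log(1-\gamma\lambda).$$

Here $F(0)=0$ and $F(1)=\lambda$. So $\psi(\lambda)$ is the value at $t=1$ of the Lagrange interpolant of $F$ at the nodes $0,K^{(1)},\dots,K^{(n)}$.

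For $|\lambda|\le2L$ we have $|z|\le2\gamma|\lambda|\le4g$. All nodes lie in $[0,4hn^2]$. The Hermite–Genocchi remainder formula, which applies to complex-valued $F$, gives

$$|\psi(\lambda)-\lambda|\le\frac{2|\lambda|(4g)^ne^{16ghn^2}}{(n+1)!}\,h^n\prod_jo_j^2.$$

Both $\prod_jo_j\le2^nn!$ and $\prod_jo_j\le n^n$ hold. The right side is therefore at most

$$|\lambda|\big(8ghn\,e^{16ghn}\big)^n\le|\lambda|(\sqrt e/4)^n\le2^{-n}|\lambda|.$$

For the variance, the product formula $\cos(\pi x/2)=\prod_{l\ge1}(1-x^2/o_l^2)$ gives

$$\prod_{l\ge1,\ l\ne j}|1-o_j^2/o_l^2|=\pi o_j/4.$$

The factors with $l>n$ are less than $1$, and $|1-K^{(l)}|\le K^{(l)}$. Hence $|\omega_j|\le4/(\pi o_jK^{(j)})$. By Equation 8, the variance is at most

$$\frac{\sigma^2}M\sum_j\frac{\omega_j^2K^{(j)}}{N_j}\le\frac{\sigma^2}{Mhn}\cdot\frac{16}{\pi^2}\sum_j\frac1{o_j^2}\le\frac{2\sigma^2}{Mhn}.\qquad∎$$

### A.2.5 PROOF OF THE UPPER BOUND

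If $H\le1$, apply Lemma 5 with $r=R$. Otherwise let $\ell=\ln(e+H)$, so that $\ell\le2H$ and $R\ge100\kappa\ell^2$.

Suppose an estimate $\hat q$ as in Lemma 4 costs at most $N\le6\ell$ rounds. Spend one round on Lemma 5. By Lemma 3, the resulting mean squared distance to $x_\psi$ is $\lesssim gV(H+R/\kappa)$. Then apply Lemma 4 with $T=\lfloor(R-1)/N\rfloor\ge R/(2N)$. We have

$$He^{-R/(8\kappa N)}\le He^{-\ell}\le1,\qquad(R/\kappa)e^{-R/(8\kappa N)}\le8N.$$

Adding the bias from Lemma 3 gives

$$\mathbb E\|\hat x-x^*\|^2\lesssim gV(\delta^2H+N)+\frac{Ns^2}{\mu^2R}. \tag{15}$$

Let $n=\lceil\ell\rceil\le2\ell$. There are two cases.

- If $32gn>1$, use $K=1$ and $\hat q=q/\gamma$. Then $\delta=0$, $N=1$ and $s^2=\sigma^2/M$. The error is $\lesssim V\lesssim gV\min\{\ell,1/g\}$.
- If $32gn\le1$, use Lemma 6 with $h=\lfloor1/(32gn)\rfloor\ge1/(64gn)$ and $N=3n$. Then $\delta^2H\le1$. The error is $\lesssim gVn+V/h\lesssim gV\min\{\ell,1/g\}$. ∎

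## A.3 THEOREM 2

### A.3.1 PROOF OF THE LOWER BOUND

The term $gV/\kappa$ follows from Theorem 1. For the other term, use Section A.1.2 with $n=1$, $\tau=\frac12$ and $b=b_{\max}$. Then $\nu_1=1$, $\cos^2\theta\ge7/8$, $m\le5\mu/4$, and $z^*:=b/m\ge\Delta/20$.

Put $z_t=\langle v,x_t\rangle$. By Equations 10 and 12,

$$z_{t+1}=(1-\eta_tm_{K_t})z_t+\eta_tm_{K_t}\big(z^*\varrho_{K_t}+\epsilon_t\big),$$

where

$$m_K=\cos^2\theta\,(1-u_0^K)+\sin^2\theta\,(1-u_1^K),\qquad\varrho_K=\frac{mP_K}{m_K}.$$

The noises $\epsilon_t=\cos\theta\,\mathbb E_i\zeta^i_{K_t}/m_{K_t}$ are independent and centred. Equation 2 implies $0\le\eta_tm_{K_t}\le1$. Hence

$$z_{R+1}=\sum_tW_t(z^*\varrho_{K_t}+\epsilon_t)$$

for deterministic weights $W_t\ge0$ with $\sum_tW_t\le1$.

*Bias of one round.* Let $\Sigma_j=\sum_{k<K}u_j^k$ for $j=0,1$, and let $\chi=\mu\cos^2\theta/m\ge0.7$. Then

$$m_K=\gamma m\big(\chi\Sigma_0+(1-\chi)\Sigma_1\big)\le\gamma m\Sigma_0,\qquad P_K=\gamma\sum_{k<K}u_0^{K-1-k}u_1^k\le\gamma\Sigma_1.$$

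Consequently $1-\varrho_K\ge\chi(1-\Sigma_1/\Sigma_0)$.

For $k\le1/g$ we have $u_0^k\ge\frac12$. Also $u_1/u_0\le1-g/4$, so $u_0^k-u_1^k\ge kg/16$. Thus $1-\Sigma_1/\Sigma_0\ge g(K-1)/32$ whenever $K-1\le1/g$.

The ratio $\Sigma_1/\Sigma_0$ is a weighted average of the decreasing sequence $(u_1/u_0)^k$, so it decreases with $K$. Using $g\lfloor1/g\rfloor\ge\frac12$, we obtain for every $K$

$$1-\varrho_K\ge\tfrac1{100}\min\{1,g(K-1)\}. \tag{16}$$

*Variance of one round.* Since $\sum_{k<K}u_0^{2k}\ge\Sigma_0^2/K$,

$$\operatorname{Var}\epsilon_t\ge\frac{\sigma^2\cos^2\theta}{Mm^2K_t}\ge\frac{RV}{2K_t}.$$

*Combining the rounds.* Let $\beta=1-\sum_tW_t\varrho_{K_t}\ge0$. The error is at least

$$\frac{\Delta^2\beta^2}{400}+\frac{RV}2\sum_t\frac{W_t^2}{K_t}.$$

If $\beta>1/200$, this is $\gtrsim gVH$. Otherwise let $\mathcal J=\{t:g(K_t-1)\le1\}$. Write $\beta=(1-\sum_tW_t)+\sum_tW_t(1-\varrho_{K_t})$. Equation 16 then gives

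$$\sum_{\mathcal J}W_t\ge1-100\beta\ge\tfrac12,\qquad\sum_{\mathcal J}W_tK_t\le1+100\beta/g.$$

By Hölder's inequality,

$$\Big(\sum_{\mathcal J}W_t\Big)^3\le R\sum_{\mathcal J}\frac{W_t^2}{K_t}\sum_{\mathcal J}W_tK_t.$$

The error is therefore $\gtrsim gV\big(H\beta^2+\frac1{g+\beta}\big)$. The bracket is at least $1/(2g)$ if $\beta\le g$. If $\beta>g$, it is at least $H\beta^2+1/(2\beta)\gtrsim H^{1/3}$. ∎

### A.3.2 PROOF OF THE UPPER BOUND

For $H\le1$, use Lemma 5 with $r=R$. For $H>1$, use $\hat q=q/(\gamma K)$ with $g(K-1)\le1/8$. This estimate has $N=1$ and $s^2=\sigma^2/(MK)$. Its polynomial is

$$\psi(\lambda)=\frac\lambda K\sum_{k<K}(1-\gamma\lambda)^k.$$

This is $\delta$-accurate with $\delta=4g(K-1)$, because $(1+2g)^{K-1}-1\le4g(K-1)$.

The server rates $\eta_t=\alpha_t/(\gamma K)$ satisfy Equation 2, since $1-(1-g)^K\le gK$. The initial round has $\eta_1=1$ and satisfies it too. Equation 15 bounds the error by a constant times

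$$gV\big(g^2(K-1)^2H+1\big)+V/K.$$

Choose $K=\max\{1,\lfloor1/(8gH^{1/3})\rfloor\}$. If $K=1$, the error is $\lesssim V$ and $1/g<16H^{1/3}$. If $K\ge2$, it is $\lesssim gVH^{1/3}$ and $H^{1/3}\le1/g$. ∎

## A.4 THEOREM 3

Fix $n$ and $\tau$ in Lemma 2, and let $R\to\infty$, so that $V\to0$. Then

$$\liminf_{R\to\infty}\frac{\mathcal E(R)}V\ge\frac{(1-\tau^2)(1-e^{-gn})}{(1+\tau^2)^2}.$$

Letting $n\to\infty$ and $\tau\to0$ gives the lower bound.

For the upper bound, take $K_t=1$ and $\eta_t=1/(\gamma\mu(t+\kappa))$, which satisfies Equation 2. The errors $E_t=\mathbb E\|x_t-x^*\|^2$ obey

$$(t+\kappa)^2E_{t+1}\le(t+\kappa-1)^2E_t+\frac{\sigma^2}{\mu^2M}.$$

Telescoping gives $\mathcal E_+(R)\le V+\kappa^2(D+\Delta)^2/R^2$. ∎

## A.5 COROLLARIES 1 AND 2

**Corollary 1.** The hard instances have $\bar c=0=x_1$. The surrogate weights $I-U_i^K$ have all their eigenvalues in an interval whose endpoints have ratio at most $\kappa$. The first argument in Lemma 3 therefore gives $\|x_1^*\|\le\sqrt\kappa\,\sigma_c$.

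Equation 7 would then bound the limit superior of $R$ times the worst-case error on these instances by

$$\frac{72\sigma^2}{\mu^2MK_0}+C(\kappa,K_0)\,\sigma_c^2,$$

where $C(\kappa,K_0)$ depends only on $\kappa$ and $K_0$. Section A.4 bounds the same quantity below by $\sigma^2/(\mu^2M)$ for every $\sigma_c>0$. These bounds conflict when $K_0>72$ and $\sigma_c$ is small. ∎

**Corollary 2.** The estimate in Section A.3.2 now has $\delta\le1/(2R)$ and $s^2=\sigma^2/(MK)$. Apply Lemma 4 from $x_1=0$ with $T=R$, and then Lemma 3. The error is at most

$$\frac{16V}K+\frac{50\Delta^2}{R^2}+2e^{-R/(4\kappa)}(D+6\Delta)^2.\qquad∎$$
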